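# Input-to-State Stability of RMSProp and Adam with Sharp Step Size Gain Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input-to-state Lyapunov function is constructed for Adam, with RMSProp as a special case. It requires neither convexity nor a relation between the two momentum parameters, and it covers coordinatewise step size rules and gradient errors. The smooth objective functions for which input-to-state stability holds are characterized, and the exact growth exponent of the worst-case step size gain is determined.

## I. Introduction

RMSProp [1] divides each component of the gradient by a running estimate of its magnitude. Adam [2] also averages the gradient itself. The gradient and its square are averaged with forgetting factors $\beta_1$ and $\beta_2$, and RMSProp is the case $\beta_1=0$. Both algorithms are nonlinear feedback systems in which the step size can be regarded as an input.

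Dimitrieski, Honecker, Scherer and Ebenbauer [3] took this view. For strongly convex, $L$-smooth objectives and nominal step sizes below $2\varepsilon/L$, they proved that RMSProp is input-to-state stable (ISS) with respect to step size increments. They did not determine the optimal gain, and they proposed Adam as future work.

We first review convergence results. Local rates for Adam, and global convergence for small step sizes, are proved in [4]. Energy functions are used for continuous-time Adam in [5], [6] and for the discrete algorithm in [7], [8]. Lyapunov functions for continuous-time adaptive methods without momentum are constructed in [9]. ISS of gradient flows and steepest descent under gradient errors is studied in [10].

Less is known for large step sizes. A priori bounds for Adam are obtained in [11] for a class of quadratic problems, and in [12] for strongly convex stochastic problems with $\beta_1^2<\beta_2$. That inequality makes the normalized update bounded. For RMSProp with a constant step size on quadratics, [13] gives a trapping region whose radius is linear in the step size. We are not aware of an ISS-Lyapunov function for Adam.

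This paper makes two contributions. First, we extend the theorem of [3] to Adam for all $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, with coordinatewise step sizes and gradient errors as inputs. Strong convexity is replaced by a necessary and sufficient condition, and the full nominal range of [3] is retained whenever $\beta_1^4\le\beta_2$. Second, under a global error bound, we show that the worst-case error floor for increments of size $U$ is $U^{\nu-1+o(1)}$ for scalar rules and $U^{\nu+o(1)}$ for coordinatewise rules, where
$$\nu=\max\{2,\ \log\beta_2/\log\beta_1\}.$$

*Notation:* The norm $\|\cdot\|$ is Euclidean, $\circ$ is the componentwise product, and $[a]_+=\max\{a,0\}$. We use the usual classes $\mathcal K_\infty$ and $\mathcal{KL}$. A superscript $+$ marks the value after one iteration, and $\Delta V=V^+-V$. We put $\ell(a)=a^2/(1+|a|)$.

## II. Problem Statement

The task is to solve
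$$\min_{x\in\mathbb R^d}f(x).\tag{1}$$
With $g=\nabla f(x)$, the algorithm is, for $i=1,\dots,d$,
$$\begin{aligned}
m_i^+&=\alpha m_i+(1-\alpha)(g_i+w_i),\\
s_i^+&=(1-\beta)s_i+\beta(g_i+w_i)^2,\\
x_i^+&=x_i-(\eta_0+u_i)\frac{m_i^+}{\varepsilon+\sqrt{s_i^+}}.
\end{aligned}\tag{2}$$
Here $\alpha\in[0,1)$, $\beta\in(0,1)$ and $\varepsilon,\eta_0>0$. We write $b=1-\beta$, so that $(\beta_1,\beta_2)=(\alpha,b)$. The inputs are the step size increment $u\in\mathbb R^d_{\ge0}$ and the gradient error $w\in\mathbb R^d$. The initial state is arbitrary subject to $s(0)\in\mathbb R_{\ge0}^d$. The system of [3] is the case $\alpha=0$, $w=0$, $u_1=\dots=u_d$.

**Assumption 1.** The function $f$ is continuously differentiable, has a global minimizer $x^*$, and has an $L$-Lipschitz gradient.

Let $\xi=(x-x^*,m,s)$ and $I=\sup_t\|(u(t),w(t))\|$. Algorithm (2) is ISS if there are $\omega\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all trajectories satisfy
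$$\|\xi(t)\|\le\omega(\|\xi(0)\|,t)+\gamma(I).\tag{3}$$
The relevant condition on $f$, which is of the type used in [10], is
$$\nabla f(x)\ne0\ \text{ for }x\ne x^*,\qquad \|\nabla f(x)\|\to\infty\ \text{ as }\|x\|\to\infty.\tag{G}$$

By [14, Lemma 3.5 and Theorem 1], a discrete-time system with a continuous right-hand side and a zero-input equilibrium at the origin is ISS if either of the following holds.

- **(J1)** It has an ISS-Lyapunov function. This is a continuous $V$, bounded above and below by $\mathcal K_\infty$ functions of $\|\xi\|$, with $\Delta V\le-\gamma_1(\|\xi\|)+\gamma_2(\|(u,w)\|)$ for some $\gamma_1,\gamma_2\in\mathcal K_\infty$.
- **(J2)** For some $\gamma\in\mathcal K_\infty$, all trajectories satisfy $\sup_t\|\xi(t)\|\le\gamma(\max\{\|\xi(0)\|,I\})$ and $\limsup_t\|\xi(t)\|\le\gamma(I)$.

The sign constraints cause no difficulty here, since replacing $s_i,u_i$ by $|s_i|,|u_i|$ extends all our functions continuously to the whole space.

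Finally, the substitution
$$(x,\eta_0,u)\mapsto\tfrac L\varepsilon(x,\eta_0,u),\qquad (m,\sqrt s,w)\mapsto\tfrac1\varepsilon(m,\sqrt s,w),\qquad f\mapsto\tfrac L{\varepsilon^2}f$$
reduces (2) to the case $\varepsilon=L=1$. Unless stated otherwise, the Lyapunov function and all estimates are written in these units.

## III. Main Results

Put $c=b^{1/4}$ and
$$\eta^*=\frac\varepsilon L\left(\frac12+\Big[\frac\alpha{1-\alpha}-\frac c{1-c}\Big]_+\right)^{-1},\qquad \nu=\max\Big\{2,\frac{\log b}{\log\alpha}\Big\},\tag{4}$$
with $\nu=2$ if $\alpha=0$. Note that $\eta^*=2\varepsilon/L$ whenever $\alpha^4\le b$.

Let $\eta_0<\eta^*$ and $k>\nu$. In terms of the tracking errors $e=m-g$ and $r_i=\sqrt{s_i}-|g_i|$, our candidate is $V=E+\lambda W$, where
$$\begin{aligned}
E&=f(x)-f(x^*)+\frac{(1-\alpha)a_1}2\|e\|^2+\frac{a_2\eta_0}2\sum_i\frac{m_i^2}{1+c\sqrt{s_i}},\\
W&=\|e\|^2+\|r\|^2+\frac\theta{16}\sum_i\psi_i,\qquad
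\psi_i=m_i^2\left[\Big(\frac{|m_i|}{K(1+\sqrt{s_i})}\Big)^p-1\right]_+.
\end{aligned}\tag{5}$$
The weights $a_1,a_2\ge0$ are chosen so that
$$a_1+a_2=\frac\alpha{1-\alpha},\qquad \delta:=\min\Big\{1-\eta_0\big(\tfrac12+a_1\big),\ 1-a_2\tfrac{1-c}c\Big\}>0.\tag{6}$$
By (4), this is achieved by $a_2=\min\{\alpha/(1-\alpha),a\}$ with $a$ slightly below $c/(1-c)$. For the remaining constants, fix $\hat\alpha\in(\alpha,b^{1/k})$ and set
$$p=\frac4{k-2},\quad K=\frac2{(\hat\alpha-\alpha)\sqrt\beta},\quad \theta=1-\max\big\{\alpha,\sqrt b,(\hat\alpha^k/b)^{p/2}\big\},\quad\lambda=\frac{\delta\theta}{24}.\tag{7}$$

The function $E$ combines the momentum error term of [8] with a modification of the energy in [5]–[7]. An error coordinate for the second moment also appears in [9]. The new term $\psi_i$ controls updates in which the momentum is large compared with its normalization.

**Theorem 1.** *Let Assumption 1 hold, and let $\alpha\in[0,1)$, $\beta\in(0,1)$ and $\varepsilon>0$.*

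*(a) If $0<\eta_0<\eta^*$, then (2) is ISS if and only if (G) holds. In that case $V$ is an ISS-Lyapunov function for every $k>\nu$, and*
$$\Delta V\le-c_1\Big(\sum_i(\eta_0+u_i)\ell(g_i)+W\Big)+c_2\big(\|u\|^2+\|u\|^k+\|w\|^2\big),\tag{8}$$
*where $c_1,c_2>0$ do not depend on $f$ or $d$.*

*(b) For arbitrary $\eta_0>0$, algorithm (2) is ISS if and only if (G) holds and the zero-input system is globally asymptotically stable.*

The second theorem shows that (8) gives the optimal growth exponent of the gain. For $0<\mu\le L$, let $\mathcal F$ be the class of functions satisfying Assumption 1 and the error bound
$$\|\nabla f(x)\|\ge\mu\|x-x^*\|.$$
It contains all $L$-smooth, $\mu$-strongly convex functions. Let $\Gamma_{\rm c}(U)$ be the supremum of $\limsup_t\|x(t)-x^*\|$ over all $f\in\mathcal F$, all initial states, and all inputs with $w=0$ and $0\le u_i(t)\le U$. Define $\Gamma_{\rm s}(U)$ in the same way for scalar rules, that is, $u_1=\dots=u_d$.

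**Theorem 2.** *There is an absolute constant $\kappa_0$ such that, for $d\ge4$, $L/\mu\ge\kappa_0$, and all admissible $\alpha,\beta,\varepsilon,\eta_0$,*
$$\lim_{U\to\infty}\frac{\log\Gamma_{\rm s}(U)}{\log U}=\nu-1,\qquad\lim_{U\to\infty}\frac{\log\Gamma_{\rm c}(U)}{\log U}=\nu.\tag{9}$$
*The upper bounds in (9) hold for every $d$ and every $L/\mu$.*

We begin with the comparison bounds needed in (J1).

**Lemma 1.** *Under Assumption 1 and (G), both $V$ and $D=\eta_0\sum_i\ell(g_i)+W$ are bounded above and below by $\mathcal K_\infty$ functions of $\|\xi\|$.*

*Proof.* Both functions are continuous and vanish at $\xi=0$. Smoothness gives $f(x^*)\le f(x-g)\le f(x)-\frac12\|g\|^2$. Hence a bound on $V$ or $D$ bounds $g$, $e$ and $r$. It therefore bounds $m=g+e$, $\sqrt{s_i}=|g_i|+r_i$ and, by (G), $x$. If $V$ or $D$ vanishes, then $g=e=r=0$, and so $\xi=0$. Both functions are thus positive definite and radially unbounded, which yields the bounds [15, Lemma 4.3]. ∎

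*Proof of Theorem 1.* Part 1 estimates $\Delta W$ and $\Delta E$. Part 2 derives (8), and Part 3 proves the equivalences. Throughout, let
$$y_i=\sqrt{s_i^+},\qquad q_i=\frac{m_i^+}{1+y_i},\qquad v=x^+-x=-\eta_0q-u\circ q,$$
$$P=\sum_i(\eta_0+u_i)q_i^2(1+y_i),\qquad\zeta=\|u\circ q\|+\|w\|,\qquad S=\eta_0\|q\|+\zeta.$$
Then $P=-v^\top m^+$. Since $\eta_0<2$, we also have
$$\|v\|+\|w\|\le S\le\sqrt{2P}+\zeta.\tag{10}$$

**Part 1.**

**Step 1.1: Tracking errors.** Put $z=m^+-g$ and $z_i'=y_i-|g_i|$. Then
$$z=\alpha e+(1-\alpha)w,\qquad\|z'\|\le\sqrt b\|r\|+\|w\|.\tag{11}$$
The inequality holds because $y_i$ and $|g_i|$ are the norms of $(\sqrt{bs_i},\sqrt\beta(g_i+w_i))$ and $(\sqrt b|g_i|,\sqrt\beta g_i)$, respectively. Since $\|g^+-g\|\le\|v\|$, it follows that
$$\|e^+\|\le\alpha\|e\|+S,\qquad\|r^+\|\le\sqrt b\|r\|+S.\tag{12}$$

**Step 1.2: The terms $\psi_i$.** We claim that
$$\psi_i^+\le(1-\theta)\psi_i+8(e_i^2+w_i^2).\tag{13}$$
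If $|q_i|\le K$, then $\psi_i^+=0$. Otherwise $\sqrt\beta|g_i+w_i|\le y_i\le|m_i^+|/K$, so
$$|g_i+w_i|\le\tfrac12(\hat\alpha-\alpha)|m_i^+|.$$
The momentum recursion then gives
$$|m_i^+|\le\frac{\alpha|m_i|}{1-\hat\alpha+\alpha}\le\hat\alpha|m_i|,\qquad |m_i^+|\le2|m_i^+-g_i-w_i|=2\alpha|e_i-w_i|.$$
Let $J=(\hat\alpha/\sqrt b)^p$. Since $1+y_i\ge\sqrt b(1+\sqrt{s_i})$,
$$\psi_i^+\le(m_i^+)^2J\Big(\frac{|m_i|}{K(1+\sqrt{s_i})}\Big)^p\le\hat\alpha^2J\psi_i+J(m_i^+)^2\le\hat\alpha^2J\psi_i+8\alpha^2J(e_i^2+w_i^2).$$
As $kp/2=p+2$, we have $\alpha^2J\le\hat\alpha^2J=(\hat\alpha^k/b)^{p/2}\le1-\theta$. This proves (13).

Now square (12), using $((1-\theta)A+S)^2\le(1-\theta)A^2+S^2/\theta$, and add (13) with weight $\theta/16$. We obtain
$$\Delta W\le-\theta W+\frac2\theta S^2+\frac\theta2(\|e\|^2+\|w\|^2)\le-\frac\theta2W+\frac3\theta S^2.\tag{14}$$

**Step 1.3: The energy.** Smoothness, $g=m^+-z$ and (6) give
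$$\Delta f\le-P+\tfrac12S^2+\zeta S-(a_1+a_2)(1-\alpha)e^\top v.\tag{15}$$
For the part with weight $a_1$, (12) implies $\|e^+\|^2\le\alpha\|e\|^2+S^2/(1-\alpha)$. Therefore
$$-(1-\alpha)e^\top v+\tfrac{1-\alpha}2\Delta\|e\|^2\le(1-\alpha)\|e\|S-\tfrac{(1-\alpha)^2}2\|e\|^2+\tfrac12S^2\le S^2.\tag{16}$$
For the part with weight $a_2$, the identity $(1-\alpha)e=m-m^++(1-\alpha)w$ yields
$$-(1-\alpha)e^\top v\le\eta_0q^\top(m-m^+)+\zeta(S+\|e\|).\tag{17}$$
Since $c\sqrt{s_i}\le y_i/c$ and $(1+y_i)^2\le(1+cy_i)(1+y_i/c)$, we have
$$q_im_i-\frac{m_i^2}{2(1+c\sqrt{s_i})}\le\frac{q_i^2}2\Big(1+\frac{y_i}c\Big),\qquad\frac{(m_i^+)^2}{2(1+cy_i)}\le\frac{q_i^2}2\Big(1+\frac{y_i}c\Big).$$
Adding these and subtracting $q_im_i^+=q_i^2(1+y_i)$ gives
$$q_i(m_i-m_i^+)+\Delta\frac{m_i^2}{2(1+c\sqrt{s_i})}\le\frac{1-c}cq_i^2y_i.\tag{18}$$
Combine (15)–(18) with $S^2\le\eta_0^2\|q\|^2+2\zeta S$. By the definition of $\delta$,
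$$\begin{aligned}\Delta E&\le-P+(1-\delta)\eta_0\sum_iq_i^2(1+y_i)+(2+2a_1+a_2)\zeta(S+\|e\|)\\&\le-\delta P+\frac2{1-\alpha}\zeta(S+\|e\|).\end{aligned}\tag{19}$$

**Part 2.** All constants in this part are independent of $f$, $d$, the state and the inputs.

**Step 2.1: Combining the estimates.** By (7) and (10),
$$\frac{3\lambda}\theta S^2=\frac\delta8S^2\le\frac\delta2P+\zeta^2.$$
Hence (14) and (19) give
$$\Delta V\le-\frac{\lambda\theta}2(P+W)+\frac2{1-\alpha}\zeta\big(\sqrt{2P}+\sqrt W+\zeta\big)+\zeta^2.$$
Put $c_0=\lambda\theta/8$. Young's inequality provides $C_0>0$ such that
$$\Delta V\le-2c_0(P+W)+C_0\big(\|u\circ q\|^2+\|w\|^2\big).\tag{20}$$

**Step 2.2: Absorbing the step size increments.** Let $K_1=2^{1/p}K$. For every $\epsilon>0$,
$$u_i^2q_i^2\le\epsilon\psi_i^++K_1^2\big(u_i^2+\epsilon^{-2/p}u_i^k\big).\tag{21}$$
This is clear if $|q_i|\le K_1$. Otherwise $\psi_i^+\ge q_i^2(|q_i|/K_1)^p$. If in addition $u_i^2\le\epsilon(|q_i|/K_1)^p$, the first term of (21) suffices. If not, then $q_i^2\le K_1^2(u_i^2/\epsilon)^{2/p}$, and the last term suffices because $k=2+4/p$.

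By (13), $\sum_i\psi_i^+\le16W/\theta+8\|w\|^2$. Choosing $\epsilon=c_0\theta/(16C_0)$ in (21), we obtain from (20)
$$\Delta V\le-c_0(P+W)+C_1\big(\|u\|^2+\|u\|^k+\|w\|^2\big).\tag{22}$$

**Step 2.3: Recovering the gradient.** Let $\chi_i=g_i/(1+|g_i|)$ and $Z_i=2|z_i|+|z_i'|$. From $(q_i-\chi_i)^2\ge0$ we get
$$q_i^2(1+y_i)\ge2\chi_i(g_i+z_i)-\chi_i^2(1+|g_i|+z_i')\ge\ell(g_i)-|\chi_i|Z_i.$$
Since $\chi_i^2\le\min\{1,\ell(g_i)\}$ and $\eta_0<2$,
$$2(\eta_0+u_i)|\chi_i|Z_i\le\eta_0\ell(g_i)+u_i^2+3Z_i^2.$$
Moreover, (11) gives $\|Z\|\le3(\sqrt W+\|w\|)$. Consequently,
$$\sum_i(\eta_0+u_i)\ell(g_i)\le2P+\|u\|^2+54(W+\|w\|^2).$$
Together with (22), this proves (8).

**Part 3.**

**Step 3.1: Assertion (a) and necessity in (b).** Under (G), Lemma 1 and (8) verify (J1).

Conversely, suppose that (2) is ISS for some $\eta_0>0$. For any $x$, the constant inputs $u=0$, $w=-\nabla f(x)$ make $(x,0,0)$ an equilibrium. Letting $t\to\infty$ in (3) gives $\|x-x^*\|\le\gamma(\|\nabla f(x)\|)$, which implies (G). Taking $I=0$ in (3) gives global asymptotic stability.

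**Step 3.2: Sufficiency in (b).** We may assume $\eta_0\ge\eta^*$. Apply (a) with nominal step size $\eta^*/2$, treating the rest of $\eta_0$ as an input. This gives
$$\|\xi(t)\|\le\omega(\|\xi(0)\|,t)+\gamma(\eta_0\sqrt d+I).\tag{23}$$
Thus there is a compact set $\mathcal B$ such that, for $I\le1$, each trajectory lies in $\mathcal B$ for all large $t$, and for all $t$ if $\|\xi(0)\|\le1$.

Fix $\epsilon>0$. For a continuous map, global asymptotic stability implies uniform convergence on compact sets. So for some $T$, the zero-input system maps $\mathcal B$ into the ball of radius $\epsilon/2$ in $T$ steps. By uniform continuity, if $I$ is small enough, then $\xi(t)\in\mathcal B$ implies $\|\xi(t+T)\|\le\epsilon$. Hence $\limsup_t\|\xi(t)\|\le\epsilon$ for every initial state. If $\|\xi(0)\|$ is also small, continuity covers the first $T$ steps, and $\sup_t\|\xi(t)\|\le\epsilon$.

The worst-case values of the two quantities in (J2) therefore tend to zero with their arguments. They are finite by (23), so they admit a $\mathcal K_\infty$ majorant. Thus (J2) holds. ∎

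The lower bounds in Theorem 2 come from periodic orbits that follow a lattice polygon. For $R>0$ and an integer $N\ge25$, consider the union of the axis-parallel squares of side $R$ centered at $R(i,j)$, where $i,j\in\mathbb Z$ and $|i|+|j|\le N$. Its boundary is a simple closed polygon with $M=8N+4$ edges of length $R$, alternately horizontal and vertical.

Let $\tau_j$ be its consecutive vertices, indexed modulo $M$. Put $h_j=(\tau_{j+1}-\tau_j)/R$ and $X=5NR/6$, and write $\hat\tau=\tau/\|\tau\|$. The coordinates of $\tau_j$ are odd multiples of $R/2$, and their absolute values sum to $NR$ or $(N+1)R$. We have
$$\tau_{j+M/2}=-\tau_j,\qquad h_j\perp h_{j+1},\qquad\tfrac34X<\|\tau_j\|<\tfrac54X.\tag{24}$$

**Lemma 2.** *There are absolute constants $L_0,\mu_0,N_0>0$ with the following property. For $R>0$, $N\ge N_0$ and any $G_1,\dots,G_M\in\mathbb R^2$ with $\|G_j\|\le R$, there is an $L_0$-smooth $f:\mathbb R^4\to\mathbb R$ with global minimizer $0$ such that $\|\nabla f(x)\|\ge\mu_0\|x\|$ everywhere and*
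$$\nabla f(x)=(G_j,X\hat\tau_j)\quad\text{whenever }\|x-(\tau_j,0)\|\le R/4.$$

*Proof.* Write $x=(\tau,\sigma)\in\mathbb R^2\times\mathbb R^2$, and let
$$F_0(x)=\tfrac12\|\tau\|^2+\frac{[\|\sigma\|^2-\|\tau\|^2]_+^3}{\|x\|^4},\qquad F_0(0)=0.$$
This function is homogeneous of degree two. Away from $0$ it is positive and $C^2$, and by Euler's identity it has no critical point there.

Near the circle $\{\|\tau\|=1,\ \sigma=0\}$, use the coordinates $\hat\tau$ and
$$\phi=\big(\|\tau\|-1,\ \sigma^\top\hat\tau,\ \sigma^\top\hat\tau^\perp\big).$$
For $\|\phi\|<1/2$ we have $F_0=\frac12(1+\phi_1)^2$. Let $\Phi$ fix $\hat\tau$ and $\phi_3$ and rotate $(\phi_1,\phi_2)$ by an angle depending smoothly on $\|\phi\|$. Choose the angle so that $(\phi_1,\phi_2)\mapsto(\phi_2,-\phi_1)$ for $\|\phi\|\le1/4$, and so that $\Phi$ is the identity for $\|\phi\|\ge1/3$. As $\Phi$ preserves $\|\phi\|$, it extends by the identity to a diffeomorphism of $\mathbb R^4$.

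The function $F=F_0\circ\Phi$ differs from $F_0$ only on a compact set not containing $0$. Away from $0$ it is still positive, $C^2$ and free of critical points. Hence $\nabla F$ is Lipschitz, and both $F(x)/\|x\|^2$ and $\|\nabla F(x)\|/\|x\|$ have positive lower bounds. The same constants apply to $F_X(x)=X^2F(x/X)$. Since $F=\frac12(1+\sigma^\top\hat\tau)^2$ for $\|\phi\|\le1/4$, (24) gives
$$\nabla F_X(x^j)=(0,X\hat\tau_j),\qquad x^j:=(\tau_j,0).$$

Fix a smooth cutoff $\varrho$ that equals one on the ball of radius $1/4$ and vanishes outside the ball of radius $1/3$. Define
$$f(x)=F_X(x)+\sum_{j=1}^M\varrho\Big(\frac{x-x^j}R\Big)\Big[F_X(x^j)+(G_j,X\hat\tau_j)^\top(x-x^j)-F_X(x)\Big].$$
The supports of the summands are disjoint, so $f$ has the prescribed gradients. Within distance $R/2$ of $x^j$, the $j$th bracket is $O(R^2)$, and its gradient is $O(R)$ and $O(1)$-Lipschitz, all with absolute constants. Thus $\nabla f$ has an absolute Lipschitz constant, $|f-F_X|=O(R^2)$, and $\|\nabla f-\nabla F_X\|=O(R)$.

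The modification is confined to $\|x\|\ge X/2=5NR/12$. For $N\ge N_0$ with $N_0$ large, the lower bounds on $F_X$ and $\|\nabla F_X\|$ therefore hold for $f$ with half the constants. ∎

*Proof of Theorem 2.*

**Part 1: Upper bounds.** Moving part of $\eta_0$ into $u$ does not affect the exponents, so assume $\eta_0<\eta^*$. Fix $k>\nu$ and let $U\ge1$. The constants below are independent of $U$ and of $f\in\mathcal F$.

Since $f(x)-f(x^*)\le\|g\|^2/(2\mu^2)$ and $m=g+e$,
$$\tfrac{\mu^2}2\|x-x^*\|^2\le\tfrac12\|g\|^2\le V\le C_2(\|g\|^2+W).\tag{25}$$
Put $B=(\eta_0+U)^{k-1}$ for scalar rules and $B=(\eta_0+U)^k$ for coordinatewise rules. Let $\underline\eta=\eta_0+\min_iu_i$. In both cases $\eta_0\le\underline\eta\le B$ and $\|u\|^2+\|u\|^k=O(\underline\eta B)$. Using $\sum_i\ell(g_i)\ge\ell(\|g\|)\ge\|g\|-1$ in (8), we get
$$\Delta V\le\underline\eta B\Big(C_3-c_1\frac{\|g\|}B-c_1\frac W{B^2}\Big).$$
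So $\Delta V\le C_3B^2$ always. By (25), there is $C_4$ such that $\Delta V\le-\eta_0$ whenever $V\ge C_4B^2$. It follows that $\limsup_tV\le(C_3+C_4)B^2$, and hence $\limsup_t\|x(t)-x^*\|=O(B)$. Letting $k\downarrow\nu$ proves both upper bounds.

**Part 2: Lower bounds.**

**Step 2.1: Scalar rules with $\nu=2$.** A two-cycle suffices (cf. [13], [16]). Take $f=\frac12\|x\|^2$, the constant input $U$, $a=\frac{1-\alpha}{1+\alpha}$ and $A=\frac a2(\eta_0+U)-1$. For large $U$ we have $A>0$, and
$$x_1(t)=(-1)^tA,\qquad m_1(t+1)=ax_1(t),\qquad s_1(t)=A^2$$
solves (2) with all other components zero. Thus $\Gamma_{\rm s}(U)\ge A$.

**Step 2.2: A periodic gradient sequence.** For the remaining cases, put $\kappa_0=L_0/\mu_0$ and choose units with $\varepsilon=1$ and $L=L_0$. The functions of Lemma 2 then lie in $\mathcal F$. It suffices to treat $d=4$: for larger $d$, add $\frac{\mu_0}2\sum_{i>4}x_i^2$ and leave those components at rest.

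We distinguish two cases.

- *Case A:* $\alpha^2>b$, either type of rule. Let the integer $n\to\infty$, and put $R=b^{-n/2}$, $H=\alpha^{-n}$ and $G_j=-Rh_{j+1}$. Both $H$ and $R/H$ grow exponentially in $n$.
- *Case B:* $\alpha^2\le b$, coordinatewise rules. Fix $n\ge1$ with $\alpha^n\le1/4$, let $R\to\infty$, and put $H=R$ and $G_j=-Rh_j$.

In both cases $R^2=H^\nu$ and $n=O(\log R)$. Choose
$$N=\lfloor R/\log^2R\rfloor\ \ \text{(coordinatewise)},\qquad N=\lfloor R/(H\log R)\rfloor\ \ \text{(scalar)}.\tag{26}$$
Then $N\to\infty$, and we take $f$ from Lemma 2.

Call the times $jn\le t<(j+1)n$ *block $j$*, and prescribe $g(t)=(G_j,X\hat\tau_j)$ there, for all $j\in\mathbb Z$. Define
$$m(t+1)=(1-\alpha)\sum_{l\ge0}\alpha^lg(t-l),\qquad s_i(t+1)=\beta\sum_{l\ge0}b^lg_i(t-l)^2,$$
and $q_i(t)=m_i(t+1)/(1+\sqrt{s_i(t+1)})$. By (24), $q(t+nM/2)=-q(t)$. We will choose step sizes for which these gradients are actually encountered. All estimates below are uniform in $j$ and $N$.

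**Step 2.3: The normalized updates.** For $i=3,4$, (24) gives $|g_i(t)|\ge2R/5$ and $|g_i(t)-g_i(t-1)|\le3R$. Hence $|m_i(t+1)-g_i(t)|\le3R/(1-\alpha)$. Since $s_i(t+1)\ge\beta g_i(t)^2$,
$$q_3(t),\ q_4(t)=O(1).\tag{27}$$

For $i=1,2$ we always have $|m_i|\le R$ and $\sqrt{s_i}\le R$. Put $q^j(t)=-h_j^\top(q_1(t),q_2(t))$. Let $Q_j$ be its value at the last time of block $j$, and let $\Sigma_j$ be the sum of $|q^j(t)|$ over blocks $j-1$ and $j$. We claim that
$$Q_j\ge\frac R{4H},\qquad\Sigma_j=o(R).\tag{28}$$

In Case A, the gradient component along $-h_j$ equals $R$ in block $j-1$ and $0$ in block $j$. In block $j-1$ we thus have $|q^j|\le\beta^{-1/2}$. At the end of that block, the momentum along $-h_j$ is at least $(1-2\alpha^n)R\ge R/2$. At the $l$th step of block $j$, therefore,
$$\frac{\alpha^lR/2}{1+b^{l/2}R}\le q^j\le\beta^{-1/2}\Big(\frac\alpha{\sqrt b}\Big)^l.$$
Taking $l=n$ gives $Q_j\ge R/(4H)$, and summing gives $\Sigma_j=O(n+R/H)=o(R)$.

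In Case B, $s_1,s_2\ge\beta b^nR^2$ at all times, so $\Sigma_j=O(1)$. The gradient component along $-h_j$ equals $R$ in block $j$, so $Q_j\ge(R/2)/(1+R)\ge1/4$. This proves (28).

**Step 2.4: Closing the orbit.** Set $u=0$ except at the last time of each block $j$, where we apply an increment $U_j$. A scalar rule applies it to all coordinates. A coordinatewise rule applies it only to the coordinate parallel to $h_j$.

For scalar rules, let $Q_j'$ be the value of $q^j$ at the last time of block $j-1$. For coordinatewise rules, let $Q'_j=0$. In either case $H|Q_j'|=o(R)$. We require the total displacement along $h_j$ over blocks $j-1$ and $j$ to equal $R$, that is,
$$U_j=\frac{R-\eta_0T_j-Q_j'U_{j-1}}{Q_j},\tag{29}$$
where $T_j$ is the sum of $q^j(t)$ over these two blocks.

By (28), for large $R$ the right-hand side of (29) maps $[0,5H]^M$ into itself and is a contraction in the maximum norm. Its coefficients have period $M/2$ in $j$, and hence so does its unique fixed point. The increments $v_i(t)=-(\eta_0+u_i(t))q_i(t)$ therefore change sign after $nM/2$ steps, and any sequence $x(t)=(\tau(t),\sigma(t))$ with these increments has period $nM$.

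Fix this sequence by requiring $\sigma(0)=0$ and
$$h_j^\top\tau((j+1)n)=h_j^\top\tau_{j+1}$$
for $j=0,1$. By (29), this identity then holds for every $j$. For $t$ in blocks $j-1$ and $j$, the value $h_j^\top\tau(t)$ thus differs from $h_j^\top\tau_{j-1}=h_j^\top\tau_j$ by at most
$$\eta_0\Sigma_j+5H|Q_j'|=o(R).$$
Applying this with $j$ and $j+1$ shows that $\tau(t)=\tau_j+o(R)$ throughout block $j$.

By (27), the total variation of $\sigma$ over one period is $O(Nn)$ for coordinatewise rules and $O(N(n+H))$ for scalar rules. Both are $o(R)$ by (26).

Hence, for large $R$, the point $x(t)$ stays within $R/4$ of $(\tau_j,0)$ during block $j$. Lemma 2 gives $\nabla f(x(t))=g(t)$, so we have a periodic solution of (2). It satisfies $0\le u_i\le5H$ and
$$\|x(t)\|\ge X/2=\tfrac5{12}NR.$$
By (26) and $R^2=H^\nu$, this yields $\Gamma_{\rm c}(5H)\ge H^{\nu-o(1)}$ in both cases and $\Gamma_{\rm s}(5H)\ge H^{\nu-1-o(1)}$ in Case A. The gains are nondecreasing, and in Case A the values of $H$ form a geometric sequence. The bounds therefore extend to all $U\to\infty$. ∎

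We close this section with some consequences.

*Remark 1.* For $\alpha=0$, the state $m$ does not feed back, and Theorem 1(a) contains the ISS assertion of [3, Theorem 1]. In this case the threshold $2\varepsilon/L$ cannot be raised, because the minimizer of a quadratic with largest Hessian eigenvalue $L$ is unstable above it [13, Theorem 4.5].

*Remark 2.* Theorem 2 quantifies the error floor discussed in [3, Remark 2]. The scalar exponent equals one exactly when $\beta_1^2\le\beta_2$. This familiar boundary thus governs the size of the gain, while boundedness holds on both sides of it. For $(\beta_1,\beta_2)=(0.99,0.95)$, the scalar exponent is about $4.1$. The coordinatewise rules suggested in [3, Remark 4] cost exactly one further power of $U$, even for RMSProp.

*Remark 3.* For $f\in\mathcal F$, $\eta_0<\eta^*$ and zero inputs, (8) and (25) give $\Delta V\le-c_3V/(1+\sqrt V)$ for some $c_3>0$. So $\sqrt V$ decreases by a fixed amount per step while $V\ge1$, and $V$ decreases geometrically afterwards. This gives a proof of the exponential decay discussed informally in [3, Remark 3].

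*Remark 4.* The bias correction of [2] multiplies the step size of each coordinate in (2) by a factor in $[\sqrt\beta,1/(1-\alpha)]$. With a small enough nominal step size, this factor can be absorbed into $u$. Under Assumption 1 and (G), bias-corrected Adam therefore has bounded iterates for bounded gradient errors and any step size rule with values in a compact subset of $(0,\infty)$.

## IV. Discussion and Outlook

The step size robustness found for RMSProp in [3] persists under momentum of any strength, and condition (G) describes exactly the smooth objectives for which it holds jointly with robustness to gradient errors. The proof treats the moment estimates as filters tracking the gradient and penalizes poorly normalized momentum through $\psi_i$. The resulting family of Lyapunov functions approaches the optimal gain exponents.

Three questions are not settled here. First, $\eta^*$ is not claimed to be optimal for $\alpha>0$; Theorem 1(b) reduces this question to the zero-input system. Second, the necessity of (G) uses the input $w$, so weaker conditions may suffice for step size inputs alone. Third, the functions in Lemma 2 are nonconvex and depend on $U$. On strongly convex objectives the upper bounds of Theorem 2 remain valid, but we have shown them to be sharp there only for scalar rules with $\beta_1^2\le\beta_2$.
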